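# Invertible generative priors for compressive sensing: sharp recovery error in and out of distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible generative models are attractive priors for compressive sensing because no signal lies outside their range. Yet the recovery theorem of Asim et al. (2020) treats only a linear generator, averages over signals drawn from that generator, and leaves a gap of a factor of $m$, the number of measurements. We remove these three limitations for large $m$. To any generator we attach an error profile, computed from how well the generator denoises each individual signal. A single decoder attains this profile on every signal in a large ball, including signals far out of distribution. Conversely, every decoder that tolerates a minute amount of noise is matched, on all these signals at once, by the profile of some invertible generator. In distribution, the profile is the optimal error, with or without noise. All statements are non-asymptotic and are sharp up to factors $1\pm\varepsilon$ in the error and in the number of measurements.

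## 1 Introduction

An invertible generator $G:\mathbb R^n\to\mathbb R^n$ defines a prior $p_G$, the law of $G(z)$ for $z\sim\mathcal N(0,I_n)$. Asim et al. (2020) found experimentally that such priors recover images unlike those seen in training. Their theorem concerns a linear $G$ with singular values $\sigma_1\ge\dots\ge\sigma_n>0$. For $4\le m<n$ noiseless Gaussian measurements, it shows that the maximum likelihood estimate satisfies
$$\sum_{i>m}\sigma_i^2\le \mathbb E_A\mathbb E_{x_0\sim p_G}\|\hat x-x_0\|^2\le m\sum_{i>m-2}\sigma_i^2 .$$

This quantity is also the error of the randomized SVD (Halko et al., 2011). Epperly and Webber (2026) found its sharp worst-case bound. Approximations for individual spectra were given by Dereziński et al. (2020) and Cheng and Montanari (2024), and Li and Hand (2026) compared the full model with its truncations. All of these results concern linear models.

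For general priors, Jalal et al. (2021) bound the number of measurements by approximate covering numbers, losing constant factors in the error and a logarithmic factor in $m$. Exact constants come from the replica formula (Tanaka, 2002; Guo and Verdú, 2005). It was proved for product priors by Reeves and Pfister (2019) and Barbier et al. (2017). Extensions to structured priors were studied by Reeves (2017a) and Aubin et al. (2019). These formulas assume that the signal is drawn from the prior, so they give no guarantee out of distribution.

We make the following contributions.

- We prove a recovery bound for every individual signal, with no distributional assumption. It applies to any generator, and more generally to any family of denoisers.
- We prove that these bounds describe everything achievable with Gaussian measurements. The errors of an arbitrary decoder are matched, signal by signal, by the bound for one invertible generator.
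- For signals drawn from a nonlinear generator, we prove matching upper and lower bounds, including in the noiseless setting of Asim et al.

## 2 Method

We observe $y=Ax_0+\eta$, where $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries and $\eta\sim\mathcal N(0,\tau I_m)$. A *decoder* is a measurable, possibly randomized, function $\hat x$ of $(A,y)$. We write
$$\operatorname{err}(\hat x)=\|\hat x-x_0\|^2+\tau .$$

A *denoiser* is a jointly measurable family of maps $D_\lambda:\mathbb R^n\to\mathbb R^n$, $\lambda>0$. Its error on a fixed signal $x$ is
$$e_x(\lambda)=\mathbb E\|D_\lambda(x+\sqrt\lambda\,g)-x\|^2,\qquad g\sim\mathcal N(0,I_n).$$
For real $k>0$, let $\lambda_k(x)$ be the smallest global minimizer of
$$\Psi_{x,k}(\lambda)=k\log\lambda+\int_\lambda^\infty\frac{e_x(u)+\tau}{u^2}\,du. \tag{1}$$
We assume that the integral is finite, as it is for denoisers with bounded output. We call $x\mapsto m\lambda_m(x)$ the *profile* of the denoiser.

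When $\tau>0$, a minimizer exists because $\Psi_{x,k}$ is continuous and diverges at both ends. The sign of its derivative shows that
$$\tau\le k\lambda_k(x)\le\sup_u e_x(u)+\tau. \tag{2}$$
If $e_x$ is continuous, then $k\lambda_k=e_x(\lambda_k)+\tau$. For $k<k'$, evaluating each objective at the minimizer of the other gives
$$\log\lambda_{k'}(x)\le\frac{\min\Psi_{x,k'}-\min\Psi_{x,k}}{k'-k}\le\log\lambda_k(x). \tag{3}$$

A prior $\mu$ of finite variance, such as $p_G$, supplies the *Bayes denoiser* $D_\lambda(v)=\mathbb E[X\mid X+\sqrt\lambda g=v]$, where $X\sim\mu$. Verdú's (2010) mismatched estimation formula, applied to a point mass at $x$, states that for this denoiser
$$\int_\lambda^\infty\frac{e_x(u)}{u^2}\,du=2\,\mathrm{KL}\big(\mathcal N(x,\lambda I)\,\big\|\,\mu*\mathcal N(0,\lambda I)\big). \tag{4}$$

## 3 Applications

### 3.1 Linear generators

Write $x=\sum_i\sigma_iz_iu_i$ in the left singular basis of $G$, and let $q_i=\sigma_i^2/(\sigma_i^2+\lambda)$. The Bayes denoiser multiplies coordinate $i$ by $q_i$, so
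$$e_x(\lambda)/\lambda=\sum_i\big(q_i^2+q_i(1-q_i)z_i^2\big). \tag{5}$$
For $x\sim p_G$, the mean of (5) is $d(\lambda)=\sum_iq_i$. For $k<n$, define $\bar\lambda_k$ by $d(\bar\lambda_k)=k$.

### 3.2 Out-of-distribution signals

Let $\nu$ be any distribution. By (4) and the Gibbs variational inequality, the integral in (1) for the prior $p_G$ is at most $2\mathrm{KL}(\nu\|p_G)+\Delta/\lambda$, where $\Delta=\mathbb E_{x'\sim\nu}\|x'-x\|^2+\tau$. Since $k\log\lambda_k\le\Psi_{x,k}(\Delta/k)$,
$$k\lambda_k(x)\le \Delta\exp\big(1+2\,\mathrm{KL}(\nu\|p_G)/k\big).$$
Thus the profile is small at any signal near which $p_G$ has mass $e^{-O(m)}$.

### 3.3 Denoising by optimization

Asim et al. denoise by minimizing a penalized data misfit in latent space. Any measurable implementation of this procedure, followed by projection onto a ball, is a denoiser in our sense. The optimizer need not converge.

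## 4 Theory

Throughout, $\varepsilon,\delta\in(0,1/2)$ and $C_*$ is a sufficiently large absolute constant. For a parameter $\kappa\ge1$ specified in each statement, we assume
$$m\ge C_*\,\varepsilon^{-6}\log\frac{m\log(e\kappa)}{\delta}. \tag{6}$$

**Theorem 1.** *Let $\tau>0$, let $K=\{x\in\mathbb R^n:\|x\|\le R\}$, and assume (6) with $\kappa=1+R^2/\tau$.*

*(a) For every denoiser there is a decoder $\hat x$ such that, for every $x_0\in K$, with probability at least $1-\delta$,*
$$\operatorname{err}(\hat x)\le(1+\varepsilon)\,m\,\lambda_{(1-\varepsilon)m}(x_0). \tag{7}$$

*(b) Let $\tilde x$ be any decoder, and let $r:K\to(0,\infty]$ satisfy $\Pr\{\operatorname{err}(\tilde x)\le r(x_0)\}\ge\delta$ for every $x_0\in K$. Then there is a smooth invertible generator $G$ whose Bayes denoiser satisfies*
$$(1-\varepsilon)\,m\,\lambda_{(1+\varepsilon)m}(x_0)\le r(x_0)\qquad\text{for every }x_0\in K.$$

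The signal in Theorem 1 is deterministic, and there is no condition on $n$. The ratio $R^2/\tau$ may be doubly exponential in $\varepsilon^6m$. Part (a) also covers noiseless data, since the decoder can add noise of variance $\tau$ itself. Part (b) needs some noise, because one exact measurement almost surely identifies any rational vector.

The next theorem shows that, for the Bayes denoiser, (7) cannot be improved in distribution.

**Theorem 2.** *Let $x_0\sim\mu$ with $V=\mathbb E\|x_0-\mathbb Ex_0\|^2<\infty$, and use the Bayes denoiser of $\mu$. Assume (6) in one of two settings:*

- *$\tau>0$ and $\kappa=1+V/\tau$;*
- *$\tau=0$, $(1+\varepsilon)m\le n-1$, $\mu$ has a density of finite differential entropy $h$, and $\kappa=2\pi eVe^{-2h/n}$.*

*Then some decoder satisfies (7) with probability at least $1-\delta$, where the probability now includes $x_0$. Every decoder satisfies*
$$\operatorname{err}(\tilde x)\ge(1-\varepsilon)\,m\,\lambda_{(1+\varepsilon)m}(x_0) \tag{8}$$
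*with probability at least $1-\delta$. If $V_4=(\mathbb E\|x_0-\mathbb Ex_0\|^4)^{1/2}$ is finite, the posterior mean $\hat x$ satisfies*
$$(1-\varepsilon)m\,\mathbb E\lambda_{(1+\varepsilon)m}(x_0)-7\sqrt\delta\,V_4\le\mathbb E\operatorname{err}(\hat x)\le(1+\varepsilon)m\,\mathbb E\lambda_{(1-\varepsilon)m}(x_0)+7\sqrt\delta\,V_4 .$$

For a diffeomorphism $G$, the noiseless parameter is $\kappa=V\exp(-\frac2n\mathbb E\log|\det\nabla G(z)|)$. For linear $G$, the posterior mean is the maximum likelihood estimate, and we return to the setting of Asim et al.

**Corollary 3.** *Let $G$ be linear, $x_0\sim p_G$, $\tau=0$ and $(1+\varepsilon)m\le n-1$. Assume (6) with $\kappa=\sum_i\sigma_i^2/(\prod_i\sigma_i^2)^{1/n}$. The maximum likelihood estimate satisfies*
$$(1-\delta)(1-\varepsilon)m\bar\lambda_{(1+\varepsilon)m}\le\mathbb E\|\hat x-x_0\|^2\le(1+\varepsilon)m\bar\lambda_{(1-\varepsilon)m}+13\sqrt\delta\sum_i\sigma_i^2 .$$

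The expression $m\bar\lambda_m$ is the one Dereziński et al. (2020) obtained for $m$ below the stable rank. For $\sigma_i=1/i$ and $m\ll n\le e^m$, the corollary gives error $(1+o(1))\pi^2/(4m)$. The two bounds of Asim et al. are asymptotic to $1/m$ and $1$.

All proofs are in the Appendix.

## 5 Discussion

Theorem 1 says that, signal by signal, Gaussian compressive sensing is as hard as denoising across all noise levels.

*How does this differ from denoising-based message passing?*
Metzler et al. (2016) also relate recovery of an individual signal to its curve $e_x$. Their state evolution was proved asymptotically for Lipschitz denoisers by Berthier et al. (2020). For monotone $e_x$, it stops at the largest solution of $m\lambda=e_x(\lambda)+\tau$. Theorem 1 reaches the global minimizer of (1), which can be a much smaller solution. It needs no regularity of the denoiser and comes with a converse. Spatial coupling (Krzakala et al., 2012) also passes the largest solution, but it changes the measurement matrix.

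*Which ideas come from earlier work?*
We follow Reeves and Pfister (2019) in adding measurements gradually, and Barbier and Macris (2019) in trading them for an adaptively chosen Gaussian channel. Obtaining concentration at an extremum is in the spirit of Mourrat (2021). The second moment estimate for projected densities is related to Reeves (2017b). The passage from priors to individual signals uses the minimax argument of Wald (1950) and a finite form of the inequality of Fan (1972).

*What remains open?*
Our decoders are not computationally efficient, and for nonlinear $G$ we prove no upper bound for maximum likelihood. Condition (6) excludes small $m$, where the theorem of Asim et al. still applies. We do not expect the exponent $6$ to be optimal.

## Appendix: Proofs

We first deduce Theorem 1 from Theorem 2, then prove Theorem 2 and Corollary 3. Four supporting lemmas follow in A.4. The letter $C$ and the notation $O(\cdot)$ denote absolute constants.

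Put $s=1/\lambda$ and $J_x(s)=\frac12\int_0^s(e_x(1/a)+\tau)\,da$. Then $J_x$ is nondecreasing and $\Psi_{x,k}(1/s)=2J_x(s)-k\log s$. A superscript indicates the denoiser or prior in use. For a Bayes denoiser, (4) becomes
$$J^\mu_x(s)=\frac{s\tau}2-\mathbb E_g\log\zeta_s,\qquad \zeta_s=\int e^{\sqrt s\,g\cdot(x'-x)-\frac s2\|x'-x\|^2}\mu(dx'). \tag{9}$$

### A.1 Proof of Theorem 1

By (3), $\lambda_k$ is nonincreasing in $k$. It therefore suffices to take $\varepsilon$ small and prove the claims with $O(\varepsilon)$ in place of $\varepsilon$, and with failure probability $O(\delta)$ in (a).

**Part (a).** Let $D$ be the denoiser and $k=(1-2\varepsilon)m$. Partition $K$ into finitely many cells of diameter at most $\sqrt\tau\min(\varepsilon,\delta/\sqrt m)$. In each cell choose $x_i$ at which $\lambda_k^D$ is within a factor $e^\varepsilon$ of its infimum over the cell. The infimum is positive by (2).

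Say that a decoder *fails* at $x_i$ if $\operatorname{err}>e^{2\varepsilon}m\lambda_k^D(x_i)$. Let $\nu$ be any prior on $\{x_i\}$. Its variance is at most $R^2$. Theorem 2 and Lemma 1 give a decoder whose failure probability, averaged over $\nu$, is at most $2\delta$.

The vectors of failure probabilities of randomized decoders form a convex set. Suppose it were disjoint from the open convex set of vectors with all coordinates below $3\delta$. A separating hyperplane would then give a prior under which every decoder fails with probability at least $3\delta$, a contradiction. So one decoder fails with probability below $3\delta$ at every $x_i$.

Now let $x_0$ lie in the cell of $x_i$. The laws of $(A,y)$ under these two signals have relative entropy $m\|x_0-x_i\|^2/(2\tau)$. By Pinsker's inequality they are within $\delta$ in total variation. Replacing $x_i$ by $x_0$ changes $\sqrt{\operatorname{err}}$ by at most $\varepsilon\sqrt\tau\le\varepsilon\sqrt{\operatorname{err}}$. Hence $\operatorname{err}\le e^{5\varepsilon}m\lambda_k^D(x_0)$ with probability at least $1-4\delta$.

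**Part (b).** Let $k=(1+\varepsilon)m$ and $k'=(1+2\varepsilon)m$. Let $\ell(\mu,x)$ be the middle term of (3) for the Bayes denoiser of $\mu$. By (2), both minima may be restricted to $s\le 2m/\tau$. Thus $\ell$ is Lipschitz as a function of $J_x^\mu$ in the uniform norm on that range.

If $\mu$ is supported in $K$, then (9) shows that $J_x^\mu(s)$ is $2Rs$-Lipschitz in $x\in K$. We can therefore partition $K$ into finitely many cells on which $\ell(\mu,\cdot)$ varies by at most $\varepsilon$, for all such $\mu$ at once. Since $r\ge\tau$, we can choose $x_i$ in each cell with $r(x_i)$ at most $e^\varepsilon$ times the infimum of $r$ there.

For a probability vector $w$ and $a\in[0,1]$, let $\mu_{w,a}=\sum_iw_i\,\mathcal N(x_i,aI)$. For this prior,
$$\zeta_s=(1+sa)^{-n/2}\sum_iw_i\exp\Big(\frac{\|g\|^2}2-\frac{\|g-\sqrt s(x_i-x)\|^2}{2(1+sa)}\Big).$$
By dominated convergence, $J$ is jointly continuous in $(w,a,x,s)$ on a compact domain. Hence $\ell(\mu_{w,a},x)$ is uniformly continuous in $(w,a,x)$. Define
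$$\psi_i(w)=\min\Big\{1,\ \frac1\varepsilon\Big(\ell(\mu_{w,0},x_i)-\log\frac{r(x_i)}{(1-\varepsilon)m}\Big)_+\Big\}.$$
If $\psi_i(w)>0$, then (3) shows that $\tilde x$ violates (8) for the prior $\mu_{w,0}$ with probability at least $\delta$, given $x_0=x_i$. Theorem 2 with failure probability $\delta/2$ therefore gives
$$\sum_iw_i\psi_i(w)\le\tfrac12\qquad\text{for every }w.$$

By Brouwer's theorem, the map
$$w_i\mapsto\frac{w_i+(\psi_i(w)-\frac12)_+}{1+\sum_l(\psi_l(w)-\frac12)_+}$$
has a fixed point $w$. If the sum in the denominator were positive, $w$ would be supported where $\psi_i>1/2$, contradicting the preceding inequality. So $\psi_i(w)\le1/2$ for every $i$.

For small $a>0$ and all $x\in K$, it follows that
$$\log\lambda_{k'}^{\mu_{w,a}}(x)\le\ell(\mu_{w,a},x)\le\log\frac{r(x)}{(1-\varepsilon)m}+3\varepsilon .$$
The Knothe–Rosenblatt map from $\mathcal N(0,I)$ to the Gaussian mixture $\mu_{w,a}$ is a smooth diffeomorphism. We take it as $G$. ∎

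### A.2 Proof of Theorem 2

When $\tau=0$, we must check that $\lambda_k(x)$ exists. Let $p$ be the density of $\mu$. By (4) and Jensen's inequality,
$$J_x(s)\ge\frac n2\log\frac{s}{2\pi e}-\log\big(p*\mathcal N(0,2I/s)\big)(x).$$
For almost every $x$, the last density tends to $p(x)<\infty$ as $s\to\infty$. So (1) has a minimizer for every $k<n$.

**Notation.** Translate and rescale so that $\mathbb Ex_0=0$ and $V+\tau=1$. With $C_0$ a large constant, set
$$H=\frac{C_0m\log(e\kappa)}\delta,\qquad L=\lceil100mH\rceil,\qquad t=30\log L,\qquad\gamma=(t/m)^{1/6}.$$
By (6), $\gamma/\varepsilon$ is as small as we wish. Define the grids $\mathcal S=\{e^{l/m}:l\in\mathbb Z\}$ and $\mathcal S_0=\{s\in\mathcal S:|\log s|\le L\}$.

Extend the experiment to $M=\lfloor(1+\varepsilon)m\rfloor$ measurements. Let $\mathcal F_j$ consist of the first $j$ rows and responses, and let $\pi_j$ be the posterior given $\mathcal F_j$. Let $Z_j(0)$ be the density of the first $j$ responses given the rows, evaluated at the observed values, with $Z_0(0)=1$. For an independent $g\sim\mathcal N(0,I_n)$, put $Y_s=\sqrt s\,x_0+g$ and
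$$Z_j(s)=Z_j(0)\,e^{-s\tau/2}\int e^{\sqrt s\,g\cdot(x-x_0)-\frac s2\|x-x_0\|^2}\pi_j(dx).$$
By Bayes' rule, $Z_{j+b}(s)/Z_j(s)$ is the conditional density of the next $b$ responses $y'$, given their rows $B$ and $(\mathcal F_j,Y_s)$, evaluated at $y'$.

For integers $j\ge0$ and $k\ge1$ with $j+k\le M$, define
$$U(j,k)=\sup_{s\in\mathcal S}\Big\{\log Z_j(s)+\frac k2\log\frac{s}{2\pi k}\Big\}.$$
Call $s$ *optimal* for $(j,k)$ if it attains the supremum. Finally, let $\mathcal B_\rho=\{x:\|x-x_0\|^2+2\tau\le\rho\}$.

We use four elementary facts.

- **(F1)** If $\xi$ has density $f$ and $f'$ is another density, then $\Pr\{f'(\xi)>e^uf(\xi)\}\le e^{-u}$. This is Markov's inequality, and it also holds conditionally.
- **(F2)** $\mathbb E_gZ_j(s)=e^{-s\tau/2}Z_j(0)$.
- **(F3)** With probability at least $1-e^{-u}$, we have $Z_j(s)\ge Z_j(0)\pi_j(\mathcal B_\rho)e^{-s\rho-u}$. Indeed, Jensen's inequality on $\mathcal B_\rho$ gives an exponent at least $-s\rho/2$ plus a centered Gaussian of variance at most $s\rho$, and $\sqrt{2us\rho}\le s\rho/2+u$.
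- **(F4)** Let $c$ depend only on $(\mathcal F_j,Y_s)$ and independent randomness. Fix $r>0$ and $b\ge t$. Outside an event of probability $2e^{-t}$, $\operatorname{err}(c)\le r$ implies
$$\log\frac{Z_j(s)}{Z_{j+b}(s)}\le\frac b2\log(2\pi er)+C\sqrt{bt}.$$
To see this, apply (F1) with $f'=\mathcal N(Bc,rI_b)$. Then use $\|y'-Bc\|^2=\operatorname{err}(c)\chi_b^2$ and the tail bound $\chi_b^2\le b+C\sqrt{bt}$.

Lemma 4 fails with probability at most $\delta/2$, and otherwise provides an optimal $s\in\mathcal S_0$ for every $(j,k)$. Below we exclude at most $L^{10}$ further events, each of probability at most $Ce^{-t/2}$. Their total probability is at most $\delta/2$. In particular, we may use Lemmas 2 and 3 for all integer parameters and all $s\in\mathcal S_0$ simultaneously.

**Step 1: $U$ is nearly conserved.** Suppose $C_1t\le b\le(k-b)/112$, with $C_1$ as in Lemma 2. Apply Lemma 2(b) at an $s$ optimal for $(j,k)$, and use the same $s$ in $U(j+b,k-b)$. This gives
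$$U(j+b,k-b)\ge U(j,k)-\frac b2+\frac{k-b}2\log\frac k{k-b}-C\sqrt{bt}.$$
Next apply Lemma 2(c) at an $s$ optimal for $(j+b,k-b)$, with $i=j$ and $s'=s$. This gives
$$U(j,k)\ge U(j+b,k-b)+\frac b2+\frac k2\log\frac{k-b}k-C\Big(\sqrt{bt}+\frac{b^2}k\Big).$$
Hence $|U(j+b,k-b)-U(j,k)|\le C(\sqrt{bt}+b^2/k)$.

Fix an integer $N\in[m/2,M]$. Start from $(0,N)$ and take steps of size $b=\lceil k^{2/3}t^{1/3}\rceil$ while $k>C_2t$, where $C_2$ is large enough that every step is allowed. Each step changes $U$ by at most $Cb(t/k)^{1/3}$. The total change is at most $C\sum_{l\le N}(t/l)^{1/3}\le C\gamma^2m$. At the end, $C_1t\le k\le C_2t$, so Lemma 3 gives
$$\log Z_N(0)=U(0,N)+O(\gamma^2m). \tag{10}$$

**Step 2: removing $g$.** Let $T_\rho f(g)=\mathbb Ef(\rho g+\sqrt{1-\rho^2}\,g')$, with $g'$ an independent copy of $g$. Borell's (1982) inequality states that $\|T_\rho f\|_q\ge\|f\|_p$ for positive $f$, $q<p<1$ and $\rho^2\le(1-p)/(1-q)$. Here the norms are Gaussian and $\|f\|_0=\exp\mathbb E\log f$.

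For fixed $x=x_0$, the function in (9) satisfies $T_\rho\zeta_s=\zeta_{\rho^2s}$. With $\theta=\gamma^3$, we obtain
$$\|\zeta_s\|_\theta\le\|\zeta_{(1-\theta)s}\|_0,\qquad\|\zeta_s\|_{-\theta}\ge\|\zeta_{(1+\theta)s}\|_0 .$$
Since $Z_0(s)=e^{-s\tau/2}\zeta_s$, Markov's inequality gives, with conditional probability at least $1-2e^{-t}$,
$$-J_{x_0}((1+\theta)s)-t/\theta\le\log Z_0(s)\le-J_{x_0}((1-\theta)s)+t/\theta .$$
Use the upper bound for all $s\in\mathcal S_0$. Use the lower bound at the largest $s\in\mathcal S$ with $(1+\theta)s\le1/\lambda_N(x_0)$. Together with (10), these give
$$\log Z_N(0)=-\tfrac12\min\Psi_{x_0,N}-\tfrac N2\log(2\pi N)+O(\gamma^2m).$$

Let $N,N'$ be integers within $6\gamma m$ of $m$, with $N'-N\ge\gamma m$. Define $\varrho(N,N')$ by
$$\log\frac{Z_N(0)}{Z_{N'}(0)}=\frac{N'-N}2\log\big(2\pi e\,\varrho(N,N')\big).$$
Subtracting the formulas for $N$ and $N'$ and using (3), we find
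$$e^{-C\gamma}m\lambda_{N'}(x_0)\le\varrho(N,N')\le e^{C\gamma}m\lambda_N(x_0). \tag{11}$$

**Step 3: the lower bound.** Let $\varrho=\varrho(m,m+\lceil\gamma m\rceil)$. Since optimal points lie in $\mathcal S_0$, the increments of $k\mapsto U(0,k)+\frac k2\log(2\pi k)$ lie in $[-L/2,L/2]$. Thus (10) gives $|\log\varrho|\le2L$.

Apply (F4) with $j=m$, $b=\lceil\gamma m\rceil$, $s=0$, $c=\tilde x$, and every $r\in\mathcal S$ with $|\log r|\le3L$. For each such $r$, the inequality $\operatorname{err}(\tilde x)\le r$ forces $\varrho\le e^{C\gamma}r$. Taking the largest grid point $r<e^{-C\gamma}\varrho$ shows that $\operatorname{err}(\tilde x)\ge e^{-C\gamma-1/m}\varrho$. Now (11) gives (8).

**Step 4: the upper bound.** Set $b=\lceil\gamma^4m\rceil$ and $k=\lceil\gamma^3m\rceil$. Let $w\in[\gamma m,2\gamma m]$ be a multiple of $b$, and let $j=m-k-w$. For each $s\in\mathcal S_0$, write $c_s(Y_s)$ for the point that Lemma 2 assigns to $(j,k,s)$. It also depends on $\mathcal F_j$.

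Let $s$ be optimal for $(j,k)$. Summing Lemma 2(c), with $s'=0$, over the blocks between $j-w$ and $j$ gives $k/s\le e^{C\gamma}\varrho(j-w,j)$. By Lemma 2(a) and (11),
$$\operatorname{err}(c_s(Y_s))\le e^{C\gamma}m\lambda_{(1-\varepsilon)m}(x_0). \tag{12}$$

The decoder does not know $Y_s$, so it will simulate it. Condition on $x_0$ and $\mathcal F_{j+k}$, and fix $s\in\mathcal S_0$. Let $\mathsf P=\mathcal N(\sqrt s\,x_0,I)$ be the true law of $Y_s$, and let $\mathsf Q$ be its law given $\mathcal F_{j+k}$ alone. When $s$ is optimal, Lemma 3 gives
$$\frac{d\mathsf Q}{d\mathsf P}(Y_s)=e^{s\tau/2}\frac{Z_{j+k}(s)}{Z_{j+k}(0)}\ge e^{-C_3k}.$$
Define $F(v)=\mathsf Q\{v':\operatorname{err}(c_s(v'))\le\operatorname{err}(c_s(v))\}$ and $a=e^{-C_3k-t}$. Since $\mathsf Q\{F\le a\}\le a$,
$$\mathsf P\{F\le a,\ d\mathsf Q/d\mathsf P\ge e^{-C_3k}\}\le e^{-t}.$$
So we may assume that $F(Y_s)>a$ at the optimal $s$.

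For every $s\in\mathcal S_0$, the decoder draws $\lceil t/a\rceil$ samples $v$ from $\mathsf Q$ and lists the points $c_s(v)$. Except with probability $e^{-t}$, some listed point satisfies the bound (12).

The list has at most $e^{Ck}$ points and is independent of the last $w$ rows and noise variables. The decoder returns the listed point with the smallest squared residual on those measurements. The squared residual of a point $c$ is $\operatorname{err}(c)\chi_w^2$. Except with probability $e^{-t}$, all these $\chi^2_w$ variables equal $w(1+O(\sqrt{k/w}))=w(1+O(\gamma))$. This proves (7).

**Step 5: expectations.** Project the decoder of Step 4 onto the centered ball of squared radius $V_4/\sqrt\delta$. The signal lies outside this ball with probability at most $\delta$, so (7) now fails with probability at most $2\delta$. That event contributes at most $2\sqrt{2\delta}\,V_4+4\sqrt\delta\,V_4\le7\sqrt\delta\,V_4$ to the expected squared error. The right side of (7) is at least $\tau$ by (2), and the posterior mean has the least expected squared error. This proves the upper bound.

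By (2), the right side of (8) is at most $\tau+\sup_ue_{x_0}(u)$. Realize the Gaussian channels by adding a Brownian motion to $s\mapsto sx_0$. The posterior means then form a martingale in $s$, and Doob's $L^4$ inequality gives
$$\big\|\sup_ue_{x_0}(u)\big\|_{L^2}\le(1+4/3)^2V_4\le6V_4 .$$
Applying Cauchy–Schwarz on the event where (8) fails proves the lower bound. ∎

### A.3 Proof of Corollary 3

By (5),
$$e_{x_0}(\lambda)/\lambda-d(\lambda)=\sum_iq_i(z_i^2-1)-\sum_iq_i^2(z_i^2-1).$$
Consider the points $\lambda\in[0,\infty]$ at which $d(\lambda)=l\in\{0,\dots,n\}$. Bernstein's inequality bounds both sums in absolute value by $\frac\varepsilon{40}\max(l,m)$, except with probability $4e^{-\varepsilon^2\max(l,m)/C}$. By (6), these probabilities sum to at most $\delta/2$.

Between consecutive points, $\sum q_iz_i^2$ and $\sum q_i^2z_i^2$ are monotone, and their means change by at most $2$. Hence $|e_{x_0}(\lambda)/\lambda-d(\lambda)|\le\frac\varepsilon{10}\max(d(\lambda),m)$ for all $\lambda$.

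For $k=(1\pm\varepsilon/2)m$, the equation $e_{x_0}(\lambda_k)=k\lambda_k$ now gives $|d(\lambda_k)-k|\le\varepsilon m/5$. So $\bar\lambda_{(1+\varepsilon)m}\le\lambda_k(x_0)\le\bar\lambda_{(1-\varepsilon)m}$. Apply (7) and (8) from Theorem 2 with $\varepsilon/2$ and $\delta/2$. The lower bound is immediate. The upper bound follows by the projection in Step 5, since $V_4\le\sqrt3\sum_i\sigma_i^2$. ∎

### A.4 Supporting lemmas

The first lemma says that, on most of its own samples, a prior has a profile no worse than that of any denoiser.

**Lemma 1.** *In the setting of Theorem 1, let $\nu$ be finitely supported in $K$ and let $D$ be any denoiser. Put $k=(1-2\varepsilon)m$ and $k'=(1-\varepsilon)m$. Then $\nu\{x:\lambda^\nu_{k'}(x)>e^\varepsilon\lambda_k^D(x)\}\le\delta$.*

*Proof.* Fix $s_1\le s_2$ and $u>0$. Let $E$ be the set of $x$ that violate
$$J^\nu_x(s_2)-J^\nu_x(s_1)\le J^D_x(s_2)-J^D_x(s_1)+u. \tag{13}$$
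Suppose $\nu(E)>0$ and let $\nu'=\nu(\cdot\mid E)$. By (4), for every $s$,
$$\int(J_x^\nu(s)-J_x^{\nu'}(s))\,\nu'(dx)=\mathrm{KL}\big(\nu'*\mathcal N(0,I/s)\,\|\,\nu*\mathcal N(0,I/s)\big)\in\Big[0,\log\frac1{\nu(E)}\Big].$$
Optimality of the Bayes denoiser gives $\int e_x^{\nu'}\,d\nu'\le\int e_x^D\,d\nu'$ at every noise level. Averaging the violation of (13) over $\nu'$ therefore yields $u<\log(1/\nu(E))$. Thus $\nu(E)\le e^{-u}$.

There are at most $Cm\log(e\kappa)$ points $e^{l/m}$ between $k'/(e(4R^2+\tau))$ and $k/\tau$. Take $u=C\log(m\log(e\kappa)/\delta)$. Then (13) holds for all pairs of these points, outside a set of $\nu$-measure $\delta$.

Fix $x$ in the support of $\nu$ and outside this set. Let $s=1/\lambda^\nu_{k'}(x)$ and $s'=1/\lambda^D_k(x)$, and suppose $s<s'$. Round them down to grid points $s_1,s_2$, which lie in the stated range by (2). Monotonicity of $J$ and the optimality of $s$ and $s'$ give
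$$J_x^\nu(s_2)-J_x^\nu(s_1)\ge\frac{k'}2\log\frac{s_2}s,\qquad J_x^D(s_2)-J_x^D(s_1)\le\frac k2\log\frac{s'}{s_1}.$$
Hence $\frac{\varepsilon m}2\log(s'/s)\le u+1$, and (6) gives $\log(s'/s)\le\varepsilon$. ∎

The remaining lemmas use the notation of A.2. The next is the central estimate: at an optimal $s$, the number $k/s$ controls both the error and the information carried by a block of measurements.

**Lemma 2.** *Let $C_1$ be a large constant. Fix $s\in\mathcal S$ and $j,k$ with $k\ge C_1t$ and $j+k\le M$, and put $r=k/s$. There is a point $c$, determined by $(\mathcal F_j,Y_s)$, with the following property. For each fixed choice of parameters below, the probability that $s$ is optimal for $(j,k)$ and the stated inequality fails is at most $Ce^{-t/2}$.*

*(a) $\operatorname{err}(c)\le(1+C\sqrt{t/k})\,r$.*

*(b) For $t\le b\le k$,*
$$\log\frac{Z_j(s)}{Z_{j+b}(s)}\le\frac b2\log(2\pi er)+C\sqrt{bt}.$$

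*(c) For $C_1t\le b\le k/112$, $0\le i\le j-b$ and $s'\in\{0,s\}$,*
$$\log\frac{Z_i(s')}{Z_{i+b}(s')}\ge\frac b2\log(2\pi er)-C\Big(\sqrt{bt}+\frac{b^2}k\Big).$$

*Proof.* Condition on $(\mathcal F_j,Y_s)$ and let $P$ be the posterior. Since $g=Y_s-\sqrt s\,x_0$, optimality of $s$ is an event $\{x_0\in\Gamma\}$, where $\Gamma$ is determined by the conditioning. The probability that $x_0\in\Gamma$ and $P(\Gamma)<e^{-t}$ is at most $e^{-t}$. We set $c=0$ when $P(\Gamma)<e^{-t}$. Otherwise let $Q=P(\cdot\mid\Gamma)$ and let $c$ be its mean. Given that $s$ is optimal, $x_0$ has law $Q$.

*Distances under $Q$.* For $x\in\Gamma$, write $g_x=Y_s-\sqrt s\,x$ and $u=\sqrt s(x'-x)=g_x-g_{x'}$. For $\beta>0$ with $\beta^2\in\mathcal S$, the inequality $Z_j(\beta^2s)/Z_j(s)\le\beta^{-k}$ reads
$$\int\exp\Big((\beta-1)\,g_x\cdot u-\frac{\beta^2-1}2(\|u\|^2+s\tau)\Big)P(dx')\le\beta^{-k}.$$
Restrict $x'$ to $\Gamma$ and integrate over $x\sim Q$. By convexity, the exponent may be replaced by its average under the exchange $x\leftrightarrow x'$. That average is
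$$-\frac{\beta(\beta-1)}2\|u\|^2-\frac{\beta^2-1}2s\tau\ \ge\ -\beta(\beta-1)W,\qquad W:=s\big(\tfrac12\|x-x'\|^2+\tau\big).$$
So $\mathbb Ee^{-\beta(\beta-1)W}\le e^t\beta^{-k}$ for independent $x,x'\sim Q$.

For $\theta\ge-1/8$, let $\beta=(1+\sqrt{1+4\theta})/2$, so that $\beta(\beta-1)=\theta$. Rounding $\beta$ down to the grid keeps it above $1/2$, decreases $\beta(\beta-1)$, and multiplies $\beta^{-k}$ by at most $e$. Thus
$$\mathbb Ee^{-\theta W}\le e^{t+1}\beta^{-k}.$$
Since $\log\beta=\theta+O(\theta^2)$ for $|\theta|\le1/8$, we get $\mathbb Ee^{\theta|W-k|}\le e^{3t+Ck\theta^2}$ for $0\le\theta\le1/8$. For $\theta\ge0$ we also have $\beta^3-(1+3\theta)=(\beta-1)^3\ge0$. Therefore, when $3b<k$,
$$\mathbb EW^{-b}\le\frac{e^{t+1}}{(b-1)!}\int_0^\infty\theta^{b-1}(1+3\theta)^{-k/3}d\theta\le e^{t+1}(k-3b)^{-b}. \tag{14}$$

Define $W_1(x)=s(\|x-c\|^2+\tau)$ and $W_2=s(\frac12\|x+x'-2c\|^2+\tau)$. Expanding squares gives
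$$W_1(x)=2\,\mathbb E[W\mid x]-\mathbb EW,\qquad W_2=W_1(x)+W_1(x')-W .$$
So $W_1-k$ and $W_2-k$ are linear combinations of conditional expectations of $W-k$, with absolute coefficients summing to at most $7$. By Jensen's inequality,
$$\mathbb Ee^{\theta|W_l-k|}\le e^{3t+Ck\theta^2}\qquad(l=1,2;\ 0\le\theta\le1/56). \tag{15}$$
Taking $\theta=\sqrt{t/k}$ shows that $|W_1-k|\le C\sqrt{kt}$ except with probability $e^{-t}$. This proves (a), and (b) follows from (F4).

*A fresh block of measurements.* Let $x\sim Q$, and let $y'=Bx+\eta'$ be $b$ fresh measurements. Put $\xi=\sqrt s(y'-Bc)$, and let $f_B$ be its density given $B$. When $\tau=0$, this density exists because $Q$ has a density on an affine space of dimension $n-j>b$.

We have $\|\xi\|^2=W_1\chi_b^2$. Hence, for some $\alpha=C\sqrt{t/b}\le1/2$, the vector $\xi$ lies in
$$\Omega=\{v:\|v\|^2>(1-\alpha)bk\}$$
except with probability $2e^{-t}$.

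Form $\xi'$ from $x'$, using the same $B$ and independent noise. Given $x,x'$, the vectors $\xi-\xi'$ and $(\xi+\xi')/2$ are jointly Gaussian with i.i.d. coordinate pairs, of variances $2W$ and $W_2/2$. Conditioning on the first vector can only reduce the variance of the second. Put $\omega=W_2/(2(1-\alpha)k)$. Then
$$\mathbb E\int_\Omega f_B^2\le\liminf_{a\to0}\frac{\Pr\{\|\xi-\xi'\|\le a,\ \frac{\xi+\xi'}2\in\Omega\}}{\operatorname{vol}\{v\in\mathbb R^b:\|v\|\le a\}}\le\mathbb E\Big[(4\pi W)^{-b/2}\Pr\{\omega\chi_b^2\ge b\mid x,x'\}\Big].$$
The first inequality follows from Lebesgue differentiation and Fatou's lemma. For the second, the conditional ratios are dominated by $(4\pi W)^{-b/2}$, which is integrable by (14).

Chernoff's bound gives $\Pr\{\omega\chi_b^2\ge b\}\le e^{-b\varphi(\omega)}$. Here $\varphi(\omega)=\frac12(\omega^{-1}-1+\log\omega)$ for $\omega\le1$, and $\varphi(\omega)=0$ otherwise. This function is convex, and its tangent at $1/2$ gives $\varphi(\omega)\ge\frac12\log\frac e2-(\omega-\frac12)$. Also $\omega-\frac12\le\alpha+|W_2-k|/k$. Cauchy–Schwarz with (14) and (15) now yields
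$$\mathbb E\int_\Omega f_B^2\le e^{\alpha b}\,\mathbb E\big[(2\pi eW)^{-b/2}e^{b|W_2-k|/k}\big]\le(2\pi ek)^{-b/2}e^{C(\sqrt{bt}+b^2/k)}=:\Theta .$$

Any probability density exceeds $e^{2t}\Theta$ on a set of volume at most $e^{-2t}/\Theta$. By Cauchy–Schwarz, $\xi$ lies in the intersection of $\Omega$ with such a set with probability at most $e^{-t}$, even if the set depends on $B$. Now rescale from $\xi$ to $y'$. For every density $f'$ determined by $(\mathcal F_j,Y_s,B)$, we have shown that
$$\Pr\{s\text{ is optimal and }f'(y')>s^{b/2}e^{2t}\Theta\}\le4e^{-t}. \tag{16}$$

*From a fresh block to an earlier block.* Let $\mathcal E$ be the event that $s$ is optimal and $Z_{i+b}(s')/Z_i(s')>s^{b/2}e^{2t}\Theta$. Keep $x_0$, $g$ and $\mathcal F_i$, resample all later measurements, and let $\mathcal E'$ be the same event in the resampled experiment. The two events are conditionally independent with equal conditional probabilities, so $\Pr(\mathcal E)^2\le\Pr(\mathcal E\cap\mathcal E')$.

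The resampled measurements $i+1,\dots,i+b$ form a fresh block for the original experiment. Let $f'$ be their conditional density given their rows and $(\mathcal F_i,Y_{s'})$. For $s'=0$, this density does not depend on $Y_0=g$. In both cases $f'$ is therefore admissible in (16), and $\mathcal E\cap\mathcal E'$ is contained in the event there. So $\Pr(\mathcal E)\le2e^{-t/2}$, which proves (c). ∎

The third lemma handles the last block of measurements.

**Lemma 3.** *Let $k\ge C_1t$ and $j+k\le M$. Outside the exceptional events of Lemmas 2 and 4, and $O(mL)$ events of probability $e^{-t}$, the following holds. If $s\in\mathcal S_0$ is optimal for $(j,k)$, then $\log Z_{j+k}(s)$ and $\log Z_{j+k}(0)$ are both within $Ck$ of $U(j,k)$.*

*Proof.* Lemma 2(b) with $b=k$, followed by (F2) and Markov's inequality, gives
$$U(j,k)-Ck\le\log Z_{j+k}(s)\le\log Z_{j+k}(0)+t .$$
It remains to bound $Z_{j+k}(0)$ from above. For a set $E$ determined by $x_0$,
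$$\mathbb E\big[Z_{j+k}(0)\pi_{j+k}(E)\mid x_0,\mathcal F_j\big]=Z_j(0)\int_E\big(2\pi(\|x-x_0\|^2+2\tau)\big)^{-k/2}\pi_j(dx). \tag{17}$$
For $\tau>0$, this is Bayes' rule and a Gaussian convolution. For $\tau=0$, use the coarea formula in the kernel of the first $j$ rows, which has dimension $d=n-j>k$, together with
$$\mathbb E\Big[\det(BB^{\mathrm T})^{-1/2}\int_{\ker B}f\Big]=\int_{\mathbb R^d}f(v)(2\pi\|v\|^2)^{-k/2}dv$$
for Gaussian $B\in\mathbb R^{k\times d}$ and $f\ge0$. Both sides define rotation-invariant measures, homogeneous of degree $d-k$. They agree on $f=e^{-\|v\|^2/2}$ because $\prod_{l=0}^{k-1}\mathbb E\chi_{d-l}^{-1}=\mathbb E\chi_d^{-k}$, so they are equal.

Apply (17) and Markov's inequality to the shells $E=\mathcal B_\rho\setminus\mathcal B_{\rho/e}$, where $\rho=e^l$ and $-L<l\le L$. Then apply (F3) at a point $s_\rho\in\mathcal S\cap[k/\rho,ek/\rho]$. We obtain
$$Z_{j+k}(0)\pi_{j+k}(E)\le e^t(2\pi\rho/e)^{-k/2}Z_j(0)\pi_j(\mathcal B_\rho)\le e^{Ck}\Big(\frac{s_\rho}{2\pi k}\Big)^{k/2}Z_j(s_\rho)\le e^{Ck+U(j,k)}.$$
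By Lemma 4, these $2L\le e^t$ shells carry at least half of $\pi_{j+k}$. Summing over them completes the proof. ∎

The last lemma limits the range of scales.

**Lemma 4.** *With probability at least $1-\delta/2$, every pair $(j,k)$ has an optimal point in $\mathcal S_0$, and $\pi_j(\mathcal B_{e^L}\setminus\mathcal B_{e^{-L}})\ge1/2$ for all $j\le M$.*

*Proof.* Fix $j$. Each assertion below fails with probability at most $C\log(e\kappa)/H$, so a union bound over $j$ suffices when $C_0$ is large.

Since $\mathbb E\int(\|x-x_0\|^2+2\tau)\,\pi_j(dx)\le2$, Markov's inequality gives $\pi_j(\mathcal B_H)\ge3/4$. Then (F3) gives $Z_j(1)\ge e^{-3H}Z_j(0)$. It remains to show that $\pi_j(\mathcal B_{e^{-L}})\le1/4$ and that
$$s^{k/2}Z_j(s)<e^{-3H}Z_j(0)\qquad\text{for }s\in\mathcal S\setminus\mathcal S_0. \tag{18}$$

Put $w_s=1+m^2\log^2s$. Then $\sum_{s\in\mathcal S}1/w_s\le C$, and $\log w_s\le\frac14|\log s|$ outside $\mathcal S_0$. By (F2) and Markov's inequality, $Z_j(s)\le e^Hw_se^{-s\tau/2}Z_j(0)$ for all $s\in\mathcal S$. This proves (18) for $\log s<-L$.

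If $\tau>0$, then $\tau=1/\kappa\ge e^{-H}$, so $\mathcal B_{e^{-L}}$ is empty. For $\log s>L$ we have $s\tau\ge\sqrt s$, and the same bound proves (18).

Now let $\tau=0$. The posterior $\pi_j$ has a density $p_j$ on an affine space of dimension $d=n-j$. Explicitly, $p_j(x_0)=p(x_0)/p_E(x_E)$, where $x_E$ is the projection of $x_0$ onto the span $E$ of the first $j$ rows, and $p_E$ is its density. Let $\phi$ and $\phi_E$ be the standard Gaussian densities on $\mathbb R^n$ and $E$. Since $\phi(x_0)\le\phi_E(x_E)$,
$$\mathbb E\log^+p_j(x_0)\le\mathbb E\log^+\frac{p}{\phi}(x_0)+\mathbb E\log^+\frac{\phi_E}{p_E}(x_E)\le\frac n2\log\kappa+2 .$$
Here we used $\mathbb E\log(p/\phi)(x_0)\le\frac n2\log\kappa$ and two applications of (F1). By Markov's inequality, we may assume $p_j(x_0)\le e^{nH}$ and $\|g\|^2\le nH$.

Since $M\le n-1$, we have $n\le3m(n-M)\le3md$. Therefore
$$\mathbb E\,\pi_j(\mathcal B_{e^{-L}})\le\Pr\{p_j(x_0)>e^{nH}\}+e^{nH}(2e^{-L/2})^d\le C\log(e\kappa)/H,$$
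and Markov's inequality gives $\pi_j(\mathcal B_{e^{-L}})\le1/4$.

Finally, $Z_j(s)/Z_j(0)=p_j(x_0)/p_{j,s}(x_0)$, where $p_{j,s}$ is the posterior density given $(\mathcal F_j,Y_s)$. Apply (F1) with the Gaussian density of covariance $I/s$ on the affine space, centered at the projection of $Y_s/\sqrt s$. For all $s\in\mathcal S$, this gives
$$p_{j,s}(x_0)\ge e^{-H}w_s^{-1}(s/2\pi)^{d/2}e^{-\|g\|^2/2}.$$
Since $d-k\ge n-M$, for $\log s>L$ we conclude that
$$\log\frac{s^{k/2}Z_j(s)}{Z_j(0)}\le(n-M)\big(9mH-\tfrac12\log s\big)+\tfrac14\log s<-3H .$$
This is (18). ∎
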